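# The magnetization of a multispin Ising spin glass at its ferromagnetic multicritical point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the infinite-range Ising $p$-spin glass with Gaussian couplings, $p\ge3$, and a two-spin ferromagnetic interaction, near the point where its continuous ferromagnetic transition meets its discontinuous glass transition. In a window of width $N^{-1/2}$ in both couplings, we prove that the Gibbs distribution of $y=N^{1/4}M$, with $M$ the magnetization per spin, converges to a non-random law. Its density is the quartic Curie–Weiss density multiplied by an explicit Gaussian tail function of $y^2$. The replica overlap nevertheless vanishes throughout the window. The proof determines the rounding of the glass transition in fields of order $N^{-1/4}$.

## 1 Introduction

Uniform order and quenched disorder round a phase transition in different ways. At the critical point of the Curie–Weiss ferromagnet, $N^{1/4}M$ has a limiting density proportional to $e^{-y^4/12}$ [1]. This form is robust. It survives on sufficiently dense regular graphs with a spectral gap [2], and on sparse random graphs it survives up to rescaling or mixing over the critical window [3]. At the freezing point of the random energy model, by contrast, the rounding is governed by a Gaussian tail, and the partition function is asymptotically half its mean [4].

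Gillin, Nishimori and Sherrington [5], hereafter GNS, studied a model with both kinds of transition: an Ising $p$-spin glass with an $r$-spin ferromagnetic term. For $r=2$ and $p>2$, their replica phase diagram has a continuous ferromagnetic line which crosses the discontinuous glass transition of Gardner [6]. We ask what the law of the magnetization is at the crossing. It turns out that the two roundings interact. Critical magnetization fluctuations generate a field of order $N^{-1/4}$. Such a field moves the glass transition by order $N^{-1/2}$, which is exactly the width over which that transition is rounded. We obtain the resulting law, in the window of this width, for every integer $p\ge3$.

The glass transition of the pure model has been located rigorously [7, 8]. For spin glasses with ferromagnetic terms, there are rigorous results on the limiting free energy [9], its fluctuations in two-spin and mixed even models [10], and the shape of the ferromagnetic boundary [11]. We know of no earlier determination, rigorous or by replicas, of the magnetization law at this crossing.

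In §2 we reduce the problem to the glass in a fluctuating field, and in §3 we introduce the constants of the glass transition. The results are stated in §4. In §5 we explain how they arise from the $r=p$ model on its Nishimori line. The proofs occupy the appendices.

## 2 The fluctuating field approach to the ferromagnetic transition

Fix an integer $p\ge3$. For spins $\sigma_1,\dots,\sigma_N=\pm1$, the Hamiltonian of GNS with $r=2$ is
$$
\mathcal H=\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}\sigma_{i_1}\cdots\sigma_{i_p}-\frac{J_0}{N}\sum_{i<j}\sigma_i\sigma_j .\tag{1}
$$
The couplings are independent centred Gaussians of variance $p!J^2/2N^{p-1}$. We use the parameters
$$\lambda=\tfrac12\beta^2J^2,\qquad a=\beta J_0>0 .$$
Write $Z$ for the partition function, $\langle\cdot\rangle$ for the Gibbs average and $\mathbb E$ for the disorder average. Put $M=N^{-1}\sum_i\sigma_i$ and $R(\sigma,\rho)=N^{-1}\sum_i\sigma_i\rho_i$.

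The random part of $-\beta\mathcal H$ is $X(\sigma)=c_N\sum_Ig_I\sigma_I$. Here $I$ runs over sets of $p$ sites, $\sigma_I=\prod_{i\in I}\sigma_i$, the $g_I$ are standard Gaussians, and $c_N^2=\lambda p!/N^{p-1}$. Its covariance is a function $K(u)$ of the overlap $u=R(\sigma,\rho)$. With $\xi(u)=\lambda u^p$,
$$
K(u)=N\xi(u)+O(1),\qquad |K(u)|\le C\big(N|u|^p+N^{1-p/2}\big).\tag{2}
$$
Both estimates follow from the recursion $P_{k+1}=NuP_k-k(N-k+1)P_{k-1}$ for $P_k=k!\sum_{|I|=k}\sigma_I\rho_I$.

Let $\pi_h$ be the law of independent spins with mean $\tanh h$, and set
$$
w_h(\sigma)=\pi_h(\sigma)\,e^{X(\sigma)-K(1)/2},\qquad W_h=\sum_\sigma w_h(\sigma).\tag{3}
$$
Thus $W_h$ is the partition function of the glass in a dimensionless field $h$, divided by its mean. Linearizing the ferromagnetic term gives
$$
\frac{Z}{\mathbb EZ}=\int W_h\,\nu_N(dh),\qquad \nu_N(dh)\propto e^{-Nh^2/2a}\cosh^Nh\;dh,\tag{4}
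$$
where $\nu_N$ is a probability measure. Under the joint law proportional to $\nu_N(dh)w_h(\sigma)$, the spins have the Gibbs distribution of (1). Given the spins, $h$ is Gaussian with mean $aM$ and variance $a/N$.

Suppose that $\sqrt N(a-1)\to\kappa$. Under $\nu_N$, the density of $y=N^{1/4}h$ then converges locally uniformly to a constant multiple of
$$
D_\kappa(y)=\exp\big(\tfrac12\kappa y^2-\tfrac1{12}y^4\big).\tag{5}
$$
It is at most $Ce^{-y^2}$ for large $N$, because $\ln\cosh h\le\frac12h^2-c\min(h^2,h^4)$.

GNS replace the ferromagnetic term by the saddle point value of this field. At criticality the whole integral (4) must be kept, so we need $W_h$ itself, to relative accuracy $o(1)$, for $h$ of order $N^{-1/4}$.

## 3 The glass transition of the Ising $p$-spin model

Let $z$ be a standard Gaussian, and define
$$
\psi(s)=\mathbb E\tanh(s+\sqrt s\,z),\qquad \Psi(s)=\mathbb E\ln\cosh(s+\sqrt s\,z)-\tfrac12s,
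$$
$$
\vartheta(u)=u\xi'(u)-\xi(u),\qquad \varphi_\lambda(u)=\Psi(\xi'(u))-\tfrac12\vartheta(u).\tag{6}
$$
Let $\lambda_c$ be the largest $\lambda$ for which $\varphi_\lambda\le0$ on $[0,1]$. This is the replica symmetry breaking transition of the glass in zero field [7, 8]. By the multicritical point we mean $(\lambda,a)=(\lambda_c,1)$.

We show in Appendix A that $0<\lambda_c<\infty$, and that $\varphi_\lambda<0$ on $(0,1]$ when $\lambda<\lambda_c$. We also show that $\varphi_{\lambda_c}$ has exactly one zero $q_c$ in $(0,1]$, with
$$
\tfrac12<q_c<1,\qquad \varphi_{\lambda_c}''(q_c)<0.\tag{7}
$$
The equations $\varphi=\varphi'=0$ which determine $(\lambda_c,q_c)$ are the zero-field one step equations of GNS with break point $x=1$.

One further constant is needed. With $s_c=p\lambda_cq_c^{p-1}$, put
$$
v^2=\operatorname{Var}\big[\ln\cosh(s_c+\sqrt{s_c}\,z)\big]-(p-1)\lambda_cq_c^p.\tag{8}
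$$
This is strictly positive, again by Appendix A, and we take $v>0$.

## 4 Full results and the finite-size phase diagram

Write $\bar\Phi(x)=\mathbb P(z>x)$, and define
$$
\Gamma(b,y)=\bar\Phi\Big(\frac{q_c^p\,b+q_c\,y^2}{2v}\Big).\tag{9}
$$
The first result concerns the glass without ferromagnetic coupling.

**Theorem 1.** *Fix $p\ge3$. Suppose that $\sqrt N(\lambda-\lambda_c)\to b$ and $N^{1/4}h\to y$, with $b,y$ finite. Then $W_h\to\Gamma(b,y)$ in probability. Moreover,*
$$
\mathbb E\big[\,|W_h-\Gamma(b,y)|\;\mathbf 1\{W_h\le N^2\}\big]\to0.\tag{10}
$$

In particular, at the glass temperature and in zero field, the partition function is asymptotically half its mean for every $p\ge3$. The midpoint of the rounding lies at $\lambda=\lambda_c-h^2/q_c^{p-1}$. A weak field therefore raises the transition temperature, as replica calculations predict [5, 12].

Our main result is the following.

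**Theorem 2.** *Fix $p\ge3$. Suppose that $\sqrt N(\lambda-\lambda_c)\to b$ and $\sqrt N(a-1)\to\kappa$, with $b,\kappa$ finite. For every continuous $f$ of at most polynomial growth,*
$$
\big\langle f(N^{1/4}M)\big\rangle\longrightarrow\frac{\int f(y)\,D_\kappa(y)\,\Gamma(b,y)\,dy}{\int D_\kappa(y)\,\Gamma(b,y)\,dy}\tag{11}
$$
*in probability. Also in probability, with $\sigma^1,\sigma^2$ two replicas,*
$$
\frac Z{\mathbb EZ}\longrightarrow\frac{\int D_\kappa(y)\,\Gamma(b,y)\,dy}{\int D_\kappa(y)\,dy},\qquad\big\langle R(\sigma^1,\sigma^2)^2\big\rangle\longrightarrow0.\tag{12}
$$
*If instead $\lambda<\lambda_c$ is fixed, both theorems hold with $\Gamma$ replaced by $1$.*

Thus the Curie–Weiss law holds along the ferromagnetic line at every temperature above the glass transition, and fails at the multicritical point. There the density is proportional to
$$
e^{-y^4/12}\;\bar\Phi\big(q_cy^2/2v\big).
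$$
Its logarithm is not a polynomial, so no renormalization of the Curie–Weiss coefficients reproduces it. The coefficient of $y^4$ in its tail is $\frac1{12}+q_c^2/8v^2$.

The law (11) also gives a finite-size phase diagram. Since $\ln\bar\Phi$ is concave, the logarithm of the density is strictly concave in $y^2$. The density therefore has a single peak at zero when $\kappa\le\kappa_*(b)$, and two symmetric peaks otherwise, where
$$
\kappa_*(b)=\frac{q_c}{v}\,\frac{e^{-x^2/2}}{\sqrt{2\pi}\,\bar\Phi(x)},\qquad x=\frac{q_c^pb}{2v}.\tag{13}
$$
This smooth curve tends to zero as $b\to-\infty$, and is asymptotic to $q_c^{p+1}b/2v^2$ as $b\to+\infty$. It rounds off the corner of the ferromagnetic boundary. At the glass temperature itself, the peak splits only at $\kappa=\sqrt{2/\pi}\,q_c/v$.

## 5 Valley weights on the Nishimori line

Define a planted law $\mathbb P_*$ as follows. Draw $\sigma^*$ from $\pi_h$, independently of the couplings, and replace $X(\rho)$ by $X(\rho)+K(R(\rho,\sigma^*))$. A Gaussian shift gives, for any bounded $\Theta$,
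$$
\mathbb E\sum_\sigma w_h(\sigma)\,\Theta(\sigma,X)=\mathbb E_*\Theta(\sigma^*,X).\tag{14}
$$
At $h=0$, a gauge transformation turns the planted system into the model of GNS with $r=p$ on its Nishimori line [13]. The value $\lambda_c$ corresponds to the triple point on that line. This correspondence between a glass and a melting ferromagnet is discussed in [14].

Fix a small $\delta>0$, with $\delta<2q_c-1$. The weight of the valley around $\sigma$, without and with its mirror image, is
$$
A(\sigma)=\sum_{\rho:\,R(\rho,\sigma)>\delta}w_h(\rho),\qquad V(\sigma)=\sum_{\rho:\,|R(\rho,\sigma)|>\delta}w_h(\rho).
$$
Let $U(g,\sigma^*)$ be the value of $\ln A(\sigma^*)$ in the planted system, as a function of $\sigma^*$ and the unshifted couplings $g$. Under the hypotheses of Theorem 1, Appendix B proves three facts. First,
$$
N^{-1/2}U\ \Rightarrow\ \tfrac12(q_c^pb+q_cy^2)+vz.\tag{15}
$$
Secondly,
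$$
\ln V(\sigma^*)-\ln A(\sigma^*)\ \text{ is bounded in }\mathbb P_*\text{-probability}.\tag{16}
$$
Thirdly, for any smooth bounded $f$ with bounded derivatives of all orders,
$$
\operatorname{Var}_g\Big(\sum_\sigma\pi_h(\sigma)\,f\big(N^{-1/2}U(g,\sigma)\big)\Big)\to0.\tag{17}
$$

These facts account for (9). A typical sample has no valley of weight greater than $N^2$, since $\mathbb EW_h=1$. The light valleys contribute their mean, by (17). Hence $W_h$ is close to $\mathbb P_*(U<0)$, which tends to $\Gamma$. Appendix C makes this argument precise by truncating a second moment according to valley weight, a device taken from random constraint satisfaction [15].

## 6 Conclusions

For every $p\ge3$ we have found the law of the magnetization in the scaling window of the point where the ferromagnetic and glass transitions of (1) meet. The law is self-averaging and the overlap vanishes. The glass transition is still visible, through a Gaussian tail factor which suppresses large magnetizations. Its constants are those of the $r=p$ ferromagnet at its Nishimori triple point.

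We have not treated the ferromagnetic line at a fixed temperature below the glass transition. A few valleys should then carry the Gibbs measure, so we expect the critical law to be random. Our arguments do not establish this.

## Appendix A: Properties of the potential

Put $Y=s+\sqrt s\,z$ and $x=\sqrt s\,z$. Then $\mathbb EF(Y)=e^{-s/2}\mathbb E[e^xF(x)]$, so $\mathbb EF(Y)=\mathbb E[F(Y)\tanh Y]$ for odd $F$. Gaussian differentiation now gives
$$
\psi=\mathbb E\tanh^2Y,\qquad\psi'=\mathbb E\operatorname{sech}^4Y,\qquad\Psi'=\tfrac12\psi.
$$
In particular $(1-\psi)^2\le\psi'<1$ for $s>0$, and $\Psi$ is strictly convex with $0\le\Psi(s)\le s^2/4$.

It follows that $\varphi_\lambda(u)/\lambda$ increases strictly with $\lambda$ for $u>0$. The bound on $\Psi$ makes $\varphi_\lambda$ negative on $(0,1]$ for small $\lambda$. It also makes $\varphi_\lambda$ negative for small $u>0$, uniformly for $\lambda$ in compact subsets of $(0,\infty)$. Finally $\varphi_\lambda(1)\ge\lambda/2-\ln2$. Hence $0<\lambda_c<\infty$, the potential is negative on $(0,1]$ below $\lambda_c$, and $\varphi_{\lambda_c}$ has a positive zero.

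**Uniqueness and curvature.** Uniqueness is also proved in [11]. The argument here uses an integration by parts found in [8]. We have
$$
e(s):=\frac{s\psi'(s)}{\psi(s)}=\frac{\mathbb E\big[x\int_0^x\operatorname{sech}^3\big]}{\mathbb E[\sinh x\tanh x]}.
$$
This is the mean of
$$\frac{x}{\sinh x}\cdot\frac{\int_0^x\operatorname{sech}^3}{\int_0^x\operatorname{sech}^2}$$
under the density proportional to $\sinh x\tanh x\,e^{-x^2/2s}$. Both factors decrease strictly with $|x|$, and $|x|$ increases stochastically with $s$. So $e$ is strictly decreasing.

Take $\lambda=\lambda_c$. Since $\varphi'(u)=\frac12\xi''(u)[\psi(\xi'(u))-u]$, the sign of $\varphi'$ is that of $L=\ln[\psi(\xi'(u))/u]$. The derivative of $L$ with respect to $\ln u$ is $(p-1)e(\xi'(u))-1$, so $L$ is strictly concave in $\ln u$.

Any positive zero $q_c$ of $\varphi$ is a maximum. It is interior because $\varphi'(1)<0$, and $\varphi'$ is positive somewhere to its left. Thus $q_c$ is the larger of exactly two zeros of $L$. It is therefore unique, $\varphi''(q_c)<0$, and
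$$
\psi(s_c)=q_c,\qquad (p-1)\,e(s_c)<1.\tag{A.1}
$$

**The bound $q_c>\frac12$.** Let $S$ be the inverse of $\psi$. The equation $\varphi(q_c)=0$ says that $\int_0^{q_c}S=s_cq_c/p\le s_cq_c/3$. Equivalently,
$$\int_0^{q_c}S'(u)\big(\tfrac23q_c-u\big)\,du\le0 .$$
If $q_c\le\frac12$, then $1<S'\le4$ on $(0,q_c]$. The integral then exceeds $\frac12(\frac23q_c)^2-2(\frac13q_c)^2=0$, a contradiction.

**Positivity of $v^2$.** At $s=s_c$, let $G(t)=\mathbb E[\tanh Y\tanh Y_t]$, where $Y_t$ is a jointly Gaussian copy of $Y$ with correlation $t$. The variance in (8) equals $s_c\int_0^1G(t)\,dt$. The Hermite expansion shows that $G$ is convex on $[0,1]$. By (A.1), $G(1)=q_c$ and $G'(1)=q_ce(s_c)<q_c/(p-1)$. Bounding $G$ below by its tangent at $1$ gives
$$
v^2\ge s_cq_c\Big(\frac1p-\frac1{2(p-1)}\Big)>0 .
$$

**The potential in a field.** Let $\tau=\pm1$ have mean $\tanh h$, and put
$$
\Psi_h(s)=\mathbb E\ln\frac{\cosh(h+s\tau+\sqrt s\,z)}{\cosh h}-\frac s2,\qquad\varphi_{\lambda,h}(u)=\Psi_h(\xi'(u))-\tfrac12\vartheta(u).
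$$
The function $\Psi_h$ is even in $h$, and Taylor expansion gives $\Psi_h=\Psi+\frac12h^2\psi+O(h^4)$. At $(\lambda_c,0,q_c)$ we have $\partial_\lambda\varphi=\frac12q_c^p$.

By (7), for $(\lambda,h)$ near $(\lambda_c,0)$ the potential has a unique maximizer $q$ on $[\delta,1]$. This maximizer tends to $q_c$, and
$$
\varphi_{\lambda,h}(u)\le\varphi_{\lambda,h}(q)-c(u-q)^2\qquad(\delta\le u\le1),\tag{A.2}
$$
$$
\varphi_{\lambda,h}(q)=\tfrac12q_c^p(\lambda-\lambda_c)+\tfrac12q_ch^2+O\big((\lambda-\lambda_c)^2+h^4\big).\tag{A.3}
$$

## Appendix B: Proofs for §5

We assume the hypotheses of Theorem 1, and take $N$ large. Let $q$ be as in (A.2), and put
$$s=\xi'(q),\qquad\theta=\vartheta(q),\qquad\Delta(u)=\xi(u)-su+\theta .$$
Convexity gives $\Delta\ge0$ on $[0,1]$. Fix $\eta>0$ with $2(q_c-2\eta)-1>\delta$. Constants do not depend on $N$ or on the parameter $t$ below. In this appendix $X$ is the unshifted field, and $\mathbb E$ includes the average over $\sigma^*$.

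### B.1 The interpolation

We use the interpolation along the Nishimori line of [16], restricted to one valley. Let $z_i$ be independent standard Gaussians, $R_*=R(\rho,\sigma^*)$ and $C_t(u)=tK(u)+(1-t)sNu$. Define
$$
\tilde w_t(\rho)=\pi_h(\rho)\exp\Big(\sqrt t\,X(\rho)+\sqrt{(1-t)s}\sum_iz_i\rho_i+C_t(R_*)-\tfrac12C_t(1)\Big),
$$
and $U_t=\ln\sum_{R_*>\delta}\tilde w_t(\rho)$, so that $U_1=U$. Let $\langle\cdot\rangle_t$ be the normalized average over $\{R_*>\delta\}$, and let $R_{12}$ be the overlap of two samples from it. By (2), $\partial_tC_t=N(\Delta-\theta)+O(1)$. Gaussian integration by parts therefore gives
$$
\frac d{dt}\mathbb EF(U_t)=N\,\mathbb E\Big[F'(U_t)\big\langle\Delta(R_*)-\tfrac12\Delta(R_{12})-\tfrac12\theta+O(N^{-1})\big\rangle_t+\tfrac12F''(U_t)\big\langle\Delta(R_{12})-\theta+O(N^{-1})\big\rangle_t\Big].\tag{B.1}
$$
Put $\ell_t=N(\Psi_h(s)-\frac12t\theta)$ and $d(t)=\mathbb EU_t-\ell_t$.

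At $t=0$ the unrestricted sum factorizes:
$$
U_0=\sum_i\Big[\ln\frac{\cosh(h+s\sigma_i^*+\sqrt s\,z_i)}{\cosh h}-\frac s2\Big]+\ln P,\tag{B.2}
$$
where $P$ is the probability of $R_*>\delta$ under the normalized product measure. Averaged over the disorder, the variables $\rho_i\sigma_i^*$ are independent, with mean tending to $q_c>\delta$. Hence $\mathbb E(1-P)\le e^{-cN}$. Keeping only $\rho=\sigma^*$ gives $|\ln P|\le C\sum_i(1+|z_i|)$. Together these imply $\mathbb E|\ln P|\to0$, so $d(0)\to0$.

### B.2 The walls of the valley

We use the replica symmetric case of Guerra's bound [17], which holds for odd as well as even $p$ [18]. For fixed $\lambda$, $t$, $s_0\ge0$, $H\in\mathbb R$ and $u\in[0,1]$, it states that
$$
\limsup_N\frac1N\mathbb E\ln2^{-N}\sum_\rho e^{\sqrt tX(\rho)+\sum_i(\sqrt{s_0}z_i+H)\rho_i}\le\mathbb E\ln\cosh\big(H+\sqrt{s_0+t\xi'(u)}\,z\big)+\tfrac t2\big[\xi(1)-\xi'(u)+\vartheta(u)\big].
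$$
The $O(1)$ correction in (2) does not affect this limit.

We apply it to the slice $R_*=u$, as in the bound on the Franz–Parisi potential in [19]. Setting $h=0$ and $\lambda=\lambda_c$ changes the expected logarithm of the slice weight by $o(N)$. Gauge $\sigma^*$ to the all-plus configuration, insert the factor $e^{H(\sum_i\rho_i-Nu)}=1$, and drop the constraint. With $s'=(1-t)s_c+t\xi'(u)$, the expected logarithm of the slice weight per spin is at most
$$
\mathbb E\ln\cosh(H+\sqrt{s'}z)-(H-s')u-\tfrac12s'-\tfrac12t\vartheta(u)+o(1).
$$
Choose $H=s'+u-\psi(s')$. Using $(\ln\cosh)''\le1$ and the convexity of $\Psi$, we obtain the upper bound
$$
(1-t)\Psi(s_c)+t\varphi_{\lambda_c}(u)-\tfrac12\big(u-\psi(s')\big)^2+o(1).\tag{B.3}
$$
The error is uniform in $(t,u)$ by compactness, since the unconstrained free energy per spin is Lipschitz in $t$ and $H$, uniformly in $N$.

The first term of (B.3) is $\ell_t/N+o(1)$. The sum of the next two is strictly negative when $u\ge\delta$ and $u\ne q_c$. For $t>0$ this follows from §3, and for $t=0$ from (A.1). It is therefore bounded away from zero for $t\in[0,1]$, $u\ge\delta$ and $|u-q|\ge\eta$.

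The logarithms of the slice weights, and $U_t$, are $C\sqrt N$-Lipschitz functions of the Gaussians. Their conditional means depend on $\sigma^*$ by at most $C|h|N=o(N)$. Gaussian concentration and a union bound over slices now give constants $c_0,c>0$ such that
$$
d(t)\ge-c_0N\quad\Longrightarrow\quad\mathbb E\big\langle\mathbf 1\{|R_*-q|>\eta\}\big\rangle_t\le\varepsilon_N:=e^{-cN}.\tag{B.4}
$$

### B.3 The Nishimori identity within a valley

Assume $d(t)\ge-c_0N$. We claim that the law of $(\sigma^*,\rho^1,\rho^2)$ under $\mathbb E\langle\cdot\rangle_t$ dominates an exchangeable measure of mass at least $1-6\varepsilon_N$.

Condition on the variables $g_I+\sqrt t\,c_N\sigma_I^*$ and $z_i+\sqrt{(1-t)s}\,\sigma_i^*$. They determine $\tilde w_t$. By Bayes' rule, the conditional law $G$ of $\sigma^*$ is proportional to $\tilde w_t$. Define
$$
B(\sigma)=\{\rho:R(\rho,\sigma)>\delta\},\qquad B'(\sigma)=\{\rho:|R(\rho,\sigma)-q|\le\eta\},
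$$
and put $m(\sigma)=G(B(\sigma))$ and $\varepsilon(\sigma)=1-G(B'(\sigma))/m(\sigma)$. By (B.4), $\mathbb E\,\varepsilon(\sigma^*)\le\varepsilon_N$.

Overlaps satisfy $R(\sigma,\rho')\ge R(\sigma,\rho)+R(\rho,\rho')-1$. By the choice of $\eta$, if $\rho\in B'(\sigma)$ then $B'(\rho)\subset B(\sigma)$, and so
$$
m(\sigma)\ge G(B'(\rho))=(1-\varepsilon(\rho))\,m(\rho).\tag{B.5}
$$

The conditional law of the triple is
$$
P(\sigma,\rho,\rho')=G(\sigma)G(\rho)G(\rho')\,\frac{\mathbf 1\{\rho,\rho'\in B(\sigma)\}}{m(\sigma)^2}.
$$
It dominates the exchangeable measure
$$
P_0(\sigma,\rho,\rho')=G(\sigma)G(\rho)G(\rho')\,\frac{\mathbf 1\{\text{all three overlaps exceed }\delta\}}{\max\{m(\sigma),m(\rho),m(\rho')\}^2}.
$$
Consider the event $\rho,\rho'\in B'(\sigma)$. Its complement has averaged probability at most $2\varepsilon_N$. On the event, all three overlaps exceed $\delta$, and (B.5) gives $P_0/P\ge1-2\varepsilon(\rho)-2\varepsilon(\rho')$. Also by (B.5), the $\rho$-marginal of $P$ restricted to this event is at most
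$$G(\rho)\sum_{\sigma\in B'(\rho)}\frac{G(\sigma)}{m(\sigma)}\le G(\rho),$$
and likewise for $\rho'$. Thus $P_0$ has averaged mass at least $1-6\varepsilon_N$, as claimed.

In particular, the laws of $R_*$ and $R_{12}$ agree up to $O(\varepsilon_N)$ in total variation. Equation (B.1) then yields
$$
d'(t)=\tfrac12N\,\mathbb E\langle\Delta(R_*)\rangle_t+O(1)\ge-C.\tag{B.6}
$$
Since $d$ is continuous and $d(0)\to0$, it can never fall to $-c_0N$. The conclusions of (B.4) and of this subsection therefore hold for all $t$.

### B.4 A matching upper bound

We show that $d(1)\le C\ln N$. Restricting $U_1$ to $|R_*-q|\le\eta$ changes its mean by $o(1)$. This follows from (B.4), because the change is always at most $CN+2\max_\rho|X(\rho)|$.

On the restricted set, write $u=R(\rho,\sigma^*)$ and compare the Gaussian fields
$$
X_1(\rho)=X(\rho)+\sqrt{N\vartheta(u)}\,g_0,\qquad X_2(\rho)=\sqrt{\xi'(u)}\sum_iz_i\rho_i,
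$$
where $g_0$ is a further standard Gaussian. Take two configurations with labels $u,u'$ and mutual overlap $R$. Then $R\ge u+u'-1>0$. Since $\xi'$ and $\vartheta$ are monomials, with $\bar u=\sqrt{uu'}$ we have
$$
\operatorname{Cov}X_1-\operatorname{Cov}X_2=N\big[\xi(R)-\xi'(\bar u)R+\vartheta(\bar u)\big]+O(1)\ge-C.
$$
Gaussian interpolation gives, for any positive weights $\alpha(\rho)$,
$$
\mathbb E\ln\sum\alpha\,e^{X_1-\frac12\operatorname{Var}X_1}\le\mathbb E\ln\sum\alpha\,e^{X_2-\frac12\operatorname{Var}X_2}+C.
$$
Choose $\alpha=\pi_h(\rho)e^{K(u)+N\vartheta(u)/2}$. By Jensen's inequality in $g_0$, the left side is at least the mean of the restricted $U_1$.

On the right side, treat each of the at most $N+1$ values of $u$ separately. Insert $e^{\xi'(u)(\sum_i\sigma_i^*\rho_i-Nu)}=1$ and drop the constraint. This gives
$$
\mathbb EU_1\le\mathbb E\max_{|u-q|\le\eta}\sum_i\omega_i(u)+\ln(N+1)+C,
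$$
where
$$
\omega_i(u)=\ln\frac{\cosh\big(h+\xi'(u)\sigma_i^*+\sqrt{\xi'(u)}\,z_i\big)}{\cosh h}-\frac{\xi'(u)+\vartheta(u)}2 .
$$
The $\omega_i$ are independent and have mean $\varphi_{\lambda,h}$. Let $Q=\sum_i(\omega_i-\varphi_{\lambda,h})$. The variables $Q'(u)$ and $Q''(u)$ are centred, with variances $O(N)$ uniformly on the interval. Hence $\mathbb E\sup|Q'|^2\le CN$. By (A.2), the maximum is at most
$$
N\varphi_{\lambda,h}(q)+Q(q)+\frac{\sup|Q'|^2}{4cN}.
$$
Its mean is $\ell_1+O(1)$, which proves $d(1)\le C\ln N$.

Integrating (B.6) and using B.3, we conclude that
$$
\int_0^1\mathbb E\big\langle\Delta(R_*)+|\Delta(R_{12})|\big\rangle_t\,dt\le\frac{C\ln N}N.\tag{B.7}
$$

### B.5 Proofs of (15) and (16)

Following Guerra and Toninelli [20], consider $\chi(t)=\mathbb E\exp[i\zeta(U_t-\ell_t)/\sqrt N]$ for fixed real $\zeta$. By (B.1) and (B.7),
$$\chi'=\tfrac12\zeta^2\theta\,\chi+\text{error},$$
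where the error has $L^1[0,1]$ norm $O(N^{-1/2}\ln N)$. By (B.2) and the central limit theorem, $\chi(0)$ tends to the characteristic function of a centred Gaussian whose variance is the first term of (8). Hence $\chi(1)\to e^{-\zeta^2v^2/2}$. Since $\ell_1=N\varphi_{\lambda,h}(q)$, equation (A.3) gives (15).

For odd $p$, the planted weight of $\{R_*<-\delta\}$ has mean at most $e^{-\lambda N\delta^p+O(1)}$. By (15), this weight is negligible compared with $A(\sigma^*)$.

For even $p$, reversing all spins shows that its ratio to $A(\sigma^*)$ is $\langle e^{-2hNM(\rho)}\rangle_1$. By B.3, this ratio has mean at most
$$
\sum_\sigma\pi_h(\sigma)e^{-2hNM(\sigma)}+6\varepsilon_Ne^{2|h|N}=1+o(1).
$$
This proves (16) in both cases.

### B.6 Proof of (17) from gauge transformation

Put $g^\sigma_I=g_I\sigma_I$. The substitution $\rho_i\to\rho_i\sigma_i$ gives $f(N^{-1/2}U(g,\sigma))=F(g^\sigma,h\sigma)$, where
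$$
F(g,x)=f\Big(N^{-1/2}\ln\sum_{M(\rho)>\delta}e^{c_N\sum_Ig_I\rho_I+K(M(\rho))+\sum_ix_i\rho_i}+\text{const}\Big).
$$
Derivatives of the logarithm are joint cumulants of the variables $c_N\rho_I$ and $\rho_i$. Any partial derivative of $F$ of fixed order, with $k$ derivatives in the couplings, is therefore $O(c_N^k)$. Moreover $|\nabla_gF|^2\le\|f'\|_\infty^2K(1)/N\le C$.

Let $\bar F(g)=\sum_\sigma\pi_h(\sigma)F(g^\sigma,h\sigma)$. Its Hermite expansion gives
$$
\operatorname{Var}\bar F=\sum_{\alpha\ne0}\frac{(\mathbb E\,\partial^\alpha\bar F)^2}{\alpha!},\qquad\sum_\alpha|\alpha|\frac{(\mathbb E\,\partial^\alpha\bar F)^2}{\alpha!}=\mathbb E|\nabla\bar F|^2\le C.
$$
The terms of degree greater than $n$ thus contribute at most $C/n$. It suffices to treat a fixed degree $k\ge1$.

A multi-index $\alpha$ of degree $k$ is a multiset of $k$ sets of $p$ sites. Let $S$ be the set of sites covered an odd number of times, and let $j=|S|$. Since $g^\sigma$ is standard Gaussian for each $\sigma$,
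$$
\mathbb E\,\partial^\alpha\bar F=\sum_\sigma\pi_h(\sigma)\,\sigma_S\,F_\alpha(h\sigma),\qquad F_\alpha(x)=\mathbb E\,\partial_g^\alpha F(g,x).
$$
For a single spin and a function $\phi$, the average of $\sigma_i\phi(h\sigma_i)$ is
$$\tfrac12\int_{-h}^h\phi'+\tfrac12\tanh h\,[\phi(h)+\phi(-h)].$$
Applying this at each site of $S$ gives $|\mathbb E\,\partial^\alpha\bar F|\le C|h|^jc_N^k$.

Such an $\alpha$ involves at most $j+(kp-j)/2$ sites, so there are $O(N^{(kp+j)/2})$ of them. The terms of degree $k$ therefore sum to at most
$$
C\sum_{j\le kp}(\sqrt N\,h^2)^j\,N^{kp/2}c_N^{2k}=O\big(N^{-k(p-2)/2}\big).
$$
This tends to zero, which proves (17).

## Appendix C: Proofs for §4

### C.1 Proof of Theorem 1

Write $\Gamma=\Gamma(b,y)$, and let
$$T=\sum_\sigma w_h(\sigma)\,\mathbf 1\{V(\sigma)\le1/N\}.$$
By (14)–(16), $\mathbb ET\to\Gamma$. Since $V\le W_h$, and the limit law in (15) has no atom at zero,
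$$
\mathbb E\big[(W_h-T)\mathbf 1\{W_h\le N^2\}\big]\le\mathbb P_*\big(N^{-1}<V(\sigma^*)\le N^2\big)\to0.\tag{C.1}
$$
It remains to show that $\limsup\mathbb ET^2\le\Gamma^2$.

Pairs $(\sigma,\sigma')$ with $|R|>\delta$ contribute at most $W_h/N$ to $T^2$. By a Gaussian shift, the remaining pairs contribute to $\mathbb ET^2$ at most
$$
\sum_{\sigma,\sigma'}\pi_h(\sigma)\pi_h(\sigma')\,e^{K(R)}\mathbf 1\{|R|\le\delta\}\;\mathbb P^{\sigma,\sigma'}\big(A(\sigma)\le1,\ A(\sigma')\le1\big).\tag{C.2}
$$
Here $\mathbb P^{\sigma,\sigma'}$ adds $K(R(\cdot,\sigma))+K(R(\cdot,\sigma'))$ to $X$.

Under $\pi_h\otimes\pi_h$, the overlap $R$ is an average of independent signs, with mean $\tanh^2h=O(N^{-1/2})$. By (2), $K(R)\to0$ in probability, and $|K(R)|\le C(\delta^{p-2}NR^2+1)$ on $|R|\le\delta$. If $\delta$ is small enough, depending only on $p$, Hoeffding's inequality bounds $e^{K(R)}\mathbf 1\{|R|\le\delta\}$ in $L^2$. This factor therefore tends to $1$ in $L^1$. We may drop it from (C.2), leaving $\sigma$ and $\sigma'$ independent.

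Let $\langle\cdot\rangle_\sigma$ be the valley average when only $\sigma$ is planted. With both configurations planted, Jensen's inequality gives
$$
\ln A(\sigma)\ge U(g,\sigma)-\big\langle|K(R(\rho,\sigma'))|\big\rangle_\sigma.
$$
Here $\sigma'$ is independent of $\rho$, and its spins have mean $O(N^{-1/4})$. By (2), the last term has expectation $O(N^{1-p/4})=o(\sqrt N)$. The same holds with $\sigma$ and $\sigma'$ exchanged.

Take a smooth $f$ with values in $[0,1]$, equal to $1$ on $(-\infty,\epsilon]$ and to $0$ on $[2\epsilon,\infty)$. Then (C.2) is at most
$$
\mathbb E\Big(\sum_\sigma\pi_h(\sigma)f\big(N^{-1/2}U(g,\sigma)\big)\Big)^2+o(1).
$$
By (15) and (17), this converges to a limit which tends to $\Gamma^2$ as $\epsilon\downarrow0$. Hence $T\to\Gamma$ in $L^2$, and (C.1) gives (10). Convergence in probability follows because $\mathbb P(W_h>N^2)\le N^{-2}$.

Now let $\lambda<\lambda_c$ be fixed. The slice bound of B.2 at $t=1$ gives exponent at most $\varphi_\lambda(u)<0$ for $u\ge\delta$. Negative overlaps are handled by the first moment for odd $p$. For even $p$ they are handled by spin reversal, at a cost $e^{2|h|N}=e^{o(N)}$. So $V(\sigma^*)$ is exponentially small in $\mathbb P_*$-probability. Thus $\mathbb ET\to1$ and $\mathbb E(W_h-T)\to0$. Bounding the probability in (C.2) by $1$ gives $\limsup\mathbb ET^2\le1$, which proves the theorem with $\Gamma=1$.

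In either case, the pairs with $|R|>\delta$ have total weight at most $T/N+(W_h-T)W_h$, which tends to zero in probability. Since $\Gamma>0$ and $\delta$ may be taken arbitrarily small,
$$
\langle R^2\rangle_h\to0\quad\text{in probability},\tag{C.3}
$$
where $\langle\cdot\rangle_h$ is the Gibbs average of the glass in the field $h$.

### C.2 Proof of Theorem 2

Put $h=yN^{-1/4}$ and regard $\nu_N$ as a law for $y$. We first show that the truncation in (10) holds simultaneously for all $|y|\le L$, for any fixed $L$.

The function $\ln W_h$ is $2N$-Lipschitz in $h$. An interval of fields of length $1/N$ in this range has $\nu_N$-mass at least $c_LN^{-3/4}$. By (4),
$$W_h\le C_LN^{3/4}\,Z/\mathbb EZ .$$
The event $Z/\mathbb EZ\le N$ has probability at least $1-1/N$. On it, $W_h\le N^2$ for all $|y|\le L$ once $N$ is large.

We can therefore integrate (10) over $|y|\le L$ by dominated convergence. For $|y|>L$ we use $\mathbb EW_h=1$ and the Gaussian bound on the density of $\nu_N$ from §2. This gives, for every $k$,
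$$
\int\big|W_{yN^{-1/4}}-\Gamma(b,y)\big|\,(1+|y|^k)\,\nu_N(dy)\to0\quad\text{in probability}.\tag{C.4}
$$
With (4) and (5), this proves the first part of (12). It also shows that the field variable $y$ has the limit law in (11), with all moments bounded in probability.

Given the spins, $y$ is Gaussian with mean $aN^{1/4}M$ and variance $aN^{-1/2}$. Hence $N^{1/4}M$ has the same weak limit. By Jensen's inequality its even moments are also bounded in probability. This proves (11).

Finally, $\langle R^2\rangle^{1/2}$ is the Euclidean norm of the matrix $N^{-1}\langle\sigma_i\sigma_j\rangle$, so it is convex in the spin distribution. Therefore
$$
\langle R^2\rangle^{1/2}\le\frac{\int\langle R^2\rangle_h^{1/2}\,W_h\,d\nu_N}{\int W_h\,d\nu_N}.
$$
The right side tends to zero in probability by (C.3) and (C.4). The argument for fixed $\lambda<\lambda_c$ is identical, with $\Gamma=1$. ∎
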